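# On the discardability of data in minimum-error linear classification: Kirchberger's theorem with tolerance

Claude

*Autonomous unpublished manuscript*

Abstract— **Suppose that the best linear classifier makes $k$ errors on a training set in $\mathbb R^d$. We determine how many data must be retained, in the worst case, for the minimum number of errors to remain $k$. For fixed $d$ the answer is $\Theta(k)$ on the line, $\Theta(k\log k)$ in the plane and $\Theta(k^{d-1})$ for $d\ge3$. The same orders hold for the largest number of data misclassified by at least one optimal classifier. If the minimum may drop by $\delta$, with $\log k\le\delta\le k/4$, the size becomes $\Theta(k\log(k/\delta))$ in the plane and $\Theta(k(k/\delta)^{d-2})$ for $d\ge3$. As consequences, we obtain the order of the largest minimal positively $k$-spanning set in every fixed dimension, and show that the Helly number with tolerance $k$ for planar convex sets is $\Theta(k\log k)$.**

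Index Terms— **data reduction, non-separable classification, outliers, Helly-type theorems, positive spanning sets, convex analysis**

## I. Introduction

An agent with limited memory or bandwidth can keep only part of its labeled measurements. Del Favero, Varagnolo, Dinuzzo, Schenato and Pillonetto [1] asked which of them can be dropped without loss in support vector classification. For separable data they found an exact test based on conical hulls. For non-separable data they gave a sufficient condition and a heuristic, which sets aside the margin violators and applies the separable test to the rest.

We study exact discarding in the non-separable case for the number of training errors, the quantity of which the soft margin is a convex surrogate [2]. Suppose that the best linear classifier makes $k$ errors, and that an agent must send a subset of its data proving that no classifier does better. For $k=1$, Kirchberger's theorem [3] says that $d+2$ data suffice. For larger $k$, many optimal classifiers may disagree about which data are outliers, and the errors of all of them must be retained. The question is thus also one about predictive multiplicity [4].

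In [5], Helly-type theorems with tolerance are derived from bounds on critical hypergraphs, see [6], and [7] for a topological extension. This method gives subsets of size $O(k^{d+1})$, or $O(k^d)$ after normalizing the bias. For planar convex sets it gives a Helly number $O(k^2)$. In [8], such subsets are proposed as explanations of predictions that withstand corrupted data. A parallel line of work started from Marcus's conjecture that a minimal positively $k$-spanning set in $\mathbb R^d$ has at most $2kd$ vectors [9]. In [10] the conjecture is shown to fail for $k=2$ in high dimension. Related results preserve depth up to constant factors [11] or construct tolerant partitions [12]. We know of no earlier lower bound for our problem that is superlinear in $k$ in a fixed dimension.

This paper determines the order of growth in every fixed dimension. It also gives the tradeoff with an allowed loss in the error count, and draws the consequences for the problems of [9] and [5]. In particular, no bound linear in $k$ holds for Marcus's problem, already in $\mathbb R^3$. The results concern the error count of a given training set. They make no claim about the hinge objective or about data that arrive later.

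Section II fixes the notation and Section III introduces potential errors. Sections IV and V treat exact and approximate reduction. Section VI gives the geometric consequences and Section VII concludes. All proofs are in the Appendix.

## II. Notation and some convex geometry

We use the following conventions:

- $\mathcal D=\{(x_i,y_i)\}$ is a finite training set, with $x_i\in\mathbb R^d$ and $y_i\in\{+1,-1\}$;
- training sets and families of vectors or sets may contain repetitions;
- a *halfspace* is a set $\{f<0\}$ with $f$ affine, possibly constant;
- the *depth* of a point in a family is the number of members containing it;
- $\log$ is the natural logarithm, and the constants in $O,\Omega,\Theta$ depend only on $d$;
- for $t\ge2$,

$$\varphi_1(t):=t,\qquad \varphi_2(t):=t\log t,\qquad \varphi_d(t):=t^{d-1}\quad(d\ge3).$$

**Definition 1.** A finite family of halfspaces is a *$k$-cover* of a convex set $P$ if every point of $P$ has depth at least $k$. A point of $P$ is *tight* if its depth is exactly $k$. A member is *active* if it contains a tight point.

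We use two elementary facts:

- in an inclusion-minimal $k$-cover, every member is active;
- repeating each member $t$ times and adding $r$ halfspaces that contain $P$ gives a $(tk+r)$-cover with the same tight points. We call this *replicating and padding*.

## III. Minimum-error classification and the potential error concept

The classifier $(w,b)$ errs on $(x_i,y_i)$ if $y_i(w^Tx_i+b)\le0$. Let $e(\mathcal D)$ be the minimum number of errors over all classifiers. It equals the least number of data whose removal makes $\mathcal D$ strictly separable. A classifier attaining this minimum is called *optimal*.

**Definition 2.** A *certificate* for $\mathcal D$ is a subset $\mathcal S$ with $e(\mathcal S)=e(\mathcal D)$. We denote by $h_d(k)$ the least $N$ such that every $\mathcal D$ in $\mathbb R^d$ with $e(\mathcal D)=k$ has a certificate of at most $N$ data.

**Definition 3.** A datum is a *potential error* if some optimal classifier errs on it. The set of potential errors is $\mathrm{PE}(\mathcal D)$.

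**Proposition 4.** Deleting one datum leaves $e(\mathcal D)$ unchanged if and only if that datum is not a potential error. Moreover,

$$h_d(k)=\max\{|\mathrm{PE}(\mathcal D)|:\ e(\mathcal D)=k\}.$$

Every optimal classifier of $\mathcal D$ remains optimal on a certificate, although the certificate may admit additional ones.

## IV. Potential errors: exact data reduction

### A. The number of data to be retained

The following is our main result.

**Theorem 5.** For every fixed $d\ge1$ and all $k\ge2$,

$$h_d(k)=\Theta(\varphi_d(k))=\begin{cases}\Theta(k)&d=1,\\ \Theta(k\log k)&d=2,\\ \Theta(k^{d-1})&d\ge3.\end{cases}$$

The lower bounds hold also for inputs in general position.

The upper bound repeatedly moves optimal classifiers onto the boundaries of violated constraints, each time lowering the dimension. Branching on constraints is familiar from optimization with few violations [13]. Here it yields an inequality for the errors that are private to one classifier in a family. Random sampling in the style of [14] then accounts for all errors.

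The most delicate part is the planar lower bound. It uses a recursion in exponentially stretched coordinates, a device reminiscent of [15].

### B. Algorithm for data selection

**Algorithm 1** Computation of a certificate

1. Set $\mathcal S:=\mathcal D$.
2. While $\mathcal S\ne\mathrm{PE}(\mathcal S)$, delete one datum of $\mathcal S$ outside $\mathrm{PE}(\mathcal S)$.
3. Return $\mathcal S$.

By Proposition 4 and Theorem 5, every order of deletion gives a certificate of size $O(\varphi_d(k))$. For fixed $d$ the procedure takes polynomial time, since $\mathrm{PE}(\mathcal S)$ can be found by enumerating the cells of the hyperplanes $w^Tx_i+b=0$ in parameter space.

## V. Further data reduction with a loss in the error count

Let $h_d(k,\delta)$ be the least $N$ such that every $\mathcal D$ with $e(\mathcal D)=k$ has a subset $\mathcal S$ of at most $N$ data with $e(\mathcal S)\ge k-\delta$.

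**Theorem 6.** For fixed $d\ge2$ and positive integers $k,\delta$ with $\log k\le\delta\le k/4$,

$$h_d(k,\delta)=\Theta\big(\delta\,\varphi_d(k/\delta)\big).$$

In this range, a relative loss $\epsilon=\delta/k$ therefore requires $\Theta(k\log(1/\epsilon))$ data in the plane and $\Theta(k\epsilon^{2-d})$ for $d\ge3$. The retained data carry no weights.

## VI. Consequences in convex geometry

### A. Discardability that survives the removal of outliers

A family of vectors is *positively $k$-spanning* in $\mathbb R^d$ if its conical hull is $\mathbb R^d$ after any $k-1$ vectors are deleted. Equivalently, every $u\ne0$ has positive inner product with at least $k$ of them.

**Proposition 7.** For fixed $d\ge2$ and all $k\ge2$, the largest inclusion-minimal positively $k$-spanning family in $\mathbb R^d$ has size $\Theta(\varphi_{d-1}(k))$. This is $\Theta(k\log k)$ in $\mathbb R^3$ and $\Theta(k^{d-2})$ for $d\ge4$.

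By [1, Prop. 4], a datum of a separable set is discardable exactly when its signed differences with the other data positively span $\mathbb R^d$. Suppose that it stays discardable whichever $k-1$ other data are rejected as outliers. Proposition 7 shows that $O(\varphi_{d-1}(k))$ of the other data already guarantee this.

### B. Helly's theorem with tolerance in the plane

Say that a family of sets *almost intersects* if some point misses fewer than $k$ of its members.

**Proposition 8.** For $k\ge2$, let $H(k)$ be the least $N$ such that a finite family of planar convex sets almost intersects whenever all its subfamilies of at most $N$ members do. Then $H(k)=\Theta(k\log k)$.

## VII. Conclusions

We have determined, up to factors depending on the dimension, how many data preserve the minimum error count of a non-separable training set. Exact preservation has a superlinear cost from dimension two on, while a fixed relative loss makes the cost linear in $k$. The sharp dependence of the constants on $d$ remains open. So does the Helly number with tolerance for general convex sets when $d\ge3$, which lies between our $\Omega(k^{d-1})$ and the $O(k^d)$ of [5], [6].

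## Appendix

### A. Proposition 4 and the reduction to covers

*Proof of Proposition 4.* Let $e(\mathcal D)=k$. A classifier makes fewer than $k$ errors after a datum is deleted exactly when it is optimal and errs on that datum. This proves the first assertion. Hence every certificate contains $\mathrm{PE}(\mathcal D)$, and every inclusion-minimal certificate $\mathcal S$ satisfies $\mathcal S=\mathrm{PE}(\mathcal S)$. The formula follows. ∎

**Lemma 9.**

(i) To each datum of $\mathcal D$ one can assign halfspaces $H_i^+,H_i^-\subseteq\mathbb R^d$ with the following property. For every $\mathcal S\subseteq\mathcal D$ and every $j$, we have $e(\mathcal S)\ge j$ if and only if both $\{H_i^+\}_{i\in\mathcal S}$ and $\{H_i^-\}_{i\in\mathcal S}$ are $j$-covers of $\mathbb R^d$.

(ii) Consider a $k$-cover of a polytope $P\subset\mathbb R^d$ and a finite nonempty set $W$ of tight points. There is a training set, containing one datum for each member, such that every $(w,b)\neq0$ satisfies $y_i(w^Tx_i+b)<0$ for at least $k$ data. For $w\in W$, the errors of $(w,1)$ correspond exactly to the members containing $w$. The inputs can be taken in general position.

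*Proof.* (i) Choose an optimal classifier for each $\mathcal S$. Correct classification is an open condition, so we may assume $b\ne0$ and rescale to $b=\pm1$. Take $\eta>0$ below every positive value of $y_i(w^Tx_i+b)$ at these finitely many classifiers, and set

$$H_i^\pm:=\{w:\ y_i(w^Tx_i\pm1)<\eta\}.$$

In either subfamily, the depth of $w$ is at least the number of errors of the corresponding classifier on $\mathcal S$. At the chosen classifier it equals $e(\mathcal S)$.

(ii) Write $P=\bigcap_j\{f_j\ge0\}$ and add $k$ copies of each $\{f_j<0\}$. This gives a $k$-cover of $\mathbb R^d$ with unchanged depths on $P$. Write its members as $\{f<0\}$.

The $k$-th smallest of the values $f(w)$ is negative. It is continuous and piecewise affine with finitely many pieces, so it attains its supremum. Thus the sets $\{f+\eta<0\}$ still form a $k$-cover for small $\eta>0$. Choose $\eta$ so that memberships of points of $W$ are unchanged and no $f+\eta$ vanishes on $W\cup\{0\}$.

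Each $f+\eta$ is then a positive multiple of $y(w^Tx+1)$ for some datum $(x,y)$. Take these data and $k$ copies of $(0,+1)$. The required $k$ strict errors come from the cover if $b>0$, and from the last copies if $b<0$. If $b=0$ and $w\neq0$, they come from the copies of some $f_j$, because $P$ is bounded.

All the inequalities used are strict. By compactness of the unit sphere of parameters, they survive a small perturbation of the inputs. ∎

### B. The upper bound in Theorem 5

Put $F_m(q):=\binom{q+m-2}{m-1}$ for $m,q\ge1$. Then

$$F_1(q)=1,\qquad F_m(q)=\sum_{t=1}^qF_{m-1}(t)\quad(m\ge2),\qquad \frac{q^{m-1}}{(m-1)!}\le F_m(q)\le q^{m-1}.$$

**Lemma 10.** Let $z_1,\dots,z_r$ be tight points, not necessarily distinct, of a $k$-cover of $\mathbb R^d$. Let $n_i$ count the members that contain $z_i$ and no $z_j$ with $j\ne i$. Then

$$\sum_{i:\,n_i\ge1}F_d(n_i)\le2^{d+1}k^{d-1}.$$

*Proof.* Consider triples $(z_i,\mathcal P_i,q_i)$ consisting of an arbitrary point, a subfamily of at most $k$ members, and a positive integer. Call a system of triples *admissible* if:

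- no member of $\mathcal P_i$ contains $z_j$ for $j\ne i$;
- $z_i$ lies in at most $k-q_i$ members outside $\mathcal P_i$.

We prove that an admissible system whose points lie in an affine subspace $A$ of dimension $m\ge1$ satisfies

$$\sum_iF_m(q_i)\le c_mk^{m-1},\qquad c_m:=3\cdot2^{m-1}-1.\tag{1}$$

The lemma follows by taking $q_i=n_i\geq1$ and letting $\mathcal P_i$ consist of the members counted by $n_i$.

Each $z_i$ has depth at least $k$, so it lies in a member of $\mathcal P_i$. That member separates it from all the other points. On a line at most two points can be separated in this way, which proves (1) for $m=1$.

Let $m\ge2$. The depth of $z_1$ lies between $k$ and $2k$. For $i\ne1$, at most $k-q_i$ members contain both $z_i$ and $z_1$. Hence at least $q_i$ members contain $z_1$ but not $z_i$. Order all such members by where their boundaries meet the segment from $z_i$ to $z_1$, breaking ties arbitrarily. For $1\le t\le q_i$, let $z_{i,t}$ be the meeting point of the $t$-th member.

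A member containing $z_{i,t}$ contains $z_i$ or $z_1$. Since halfspaces are open, at most $t-1$ members contain $z_{i,t}$ but not $z_i$. Therefore $z_{i,t}$ lies in at most $k-(q_i-t+1)$ members outside $\mathcal P_i$. It lies in no member of $\mathcal P_j$ for $j\notin\{1,i\}$.

Assign $(z_{i,t},\mathcal P_i,q_i-t+1)$ to the $t$-th member $H$. A given $H$ receives at most one triple for each $i$. If it receives any, they form an admissible system in $A\cap\partial H$, which has dimension $m-1$. Summing the induction hypothesis over the at most $2k$ members containing $z_1$ gives

$$\sum_{i\ne1}F_m(q_i)=\sum_{i\ne1}\sum_{t=1}^{q_i}F_{m-1}(q_i-t+1)\le2c_{m-1}k^{m-1}.$$

Adding $F_m(q_1)\le k^{m-1}$ proves (1). ∎

Define $\psi_2(\lambda):=\log(2\lambda)$, and $\psi_d(\lambda):=\lambda^{(d-2)/(d-1)}$ for $d\ge3$.

**Lemma 11.** Let $d\ge2$, and let $\mu$ be a finitely supported probability measure on the tight points of a $k$-cover of $\mathbb R^d$. For $\lambda\ge1$, at most $C_dk\psi_d(\lambda)$ members $H$ have $\mu(H)\ge1/\lambda$, where $C_d$ depends only on $d$.

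*Proof.* Draw $r=2^j$ independent points from $\mu$. By Lemma 10 and Hölder's inequality, the number of members containing exactly one of them is

$$\sum_in_i=O\big(k\,r^{(d-2)/(d-1)}\big).$$

A member with $1/(2r)<\mu(H)\le1/r$ contains exactly one of the points with probability $r\mu(H)(1-\mu(H))^{r-1}\ge1/6$. Hence the number of such members obeys the same bound. Sum over $0\le j\le\log_2\lambda$. ∎

Given a $k$-cover of $\mathbb R^d$ with tight points, choose an inclusion-minimal set $W$ of tight points meeting every active member. Each point of $W$ lies in a member containing no other point of $W$. Lemma 10 gives $|W|\le2^{d+1}k^{d-1}$.

For $d=1$ there are at most $k|W|=O(k)$ active members. For $d\ge2$, apply Lemma 11 with $\mu$ uniform on $W$ and $\lambda=|W|$. In all cases,

$$\text{the number of active members is }O(\varphi_d(k)).\tag{2}$$

Thus every $k$-cover of $\mathbb R^d$ contains a $k$-cover of size $O(\varphi_d(k))$. Applying this to both families in Lemma 9(i) and uniting the selected data gives the required certificate. ∎

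### C. The lower bound in Theorem 5 for $d\ne2$

By Lemma 9(ii) and Proposition 4, it suffices in every dimension to construct a $k$-cover of a polytope with $\Omega(\varphi_d(k))$ active members. Padding alone gives $k$ active members. This settles $d=1$, and also bounded $k$.

Let $d\ge3$ and $s:=\lfloor(k-1)/(d-1)\rfloor\ge1$. Put

$$W:=\Big\{(\sqrt{j_1},\dots,\sqrt{j_d}):\ j_i\in\mathbb Z_{\ge0},\ \sum_ij_i=s\Big\},\qquad P:=\operatorname{conv}W.$$

Take the halfspaces $\{z_i<\sqrt j\}$ for $1\le i\le d$ and $1\le j\le s$. A point $z\in P$ has nonnegative coordinates and $\|z\|^2\le s$. Its depth is therefore

$$ds-\sum_i\lfloor z_i^2\rfloor\ge(d-1)s,$$

with equality exactly on $W$.

Since $W$ lies on a sphere, we can add, for each point of $W$, a halfspace containing it and no other point of $W$. The result is a $((d-1)s+1)$-cover in which all of $W$ is tight. The $\binom{s+d-1}{d-1}=\Omega(k^{d-1})$ added members are active. Padding completes the proof. ∎

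### D. The lower bound in Theorem 5 for $d=2$

Give the point $(e^{2\tau},ue^\tau)$ of the right half-plane the coordinates $(\tau,u)$. Convexity and half-planes always refer to the original plane. Straight lines are the verticals $\tau=\text{const}$ and the graphs $u=Ae^{-\tau}+Be^\tau$.

The region $u\le1/2$ is convex. Shifts of $\tau$ are affine maps. So are the maps $(\tau,u)\mapsto(\tau,f(\tau)+\varepsilon u)$, where $\varepsilon>0$ and the graph of $f$ is a line.

**Definition 12.** An *$(m,\kappa,\nu)$-block with slack $G\ge1$* consists of:

- a bounded open interval $I$;
- a convex region $Q=\{u\le\gamma(\tau)\}$, where $\gamma$ is real-valued, $\gamma\le1/2$ everywhere and $\gamma\le0$ outside $I$;
- a finite set $W\subset Q$ of *witnesses*, with abscissas $\tau$ in $I$;
- a finite family of half-planes, at least $\nu$ of which meet $W$;
- *ports* $p_1,\dots,p_m,q_1,\dots,q_m\in I$.

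Writing $D(z)$ for the depth of $z=(\tau,u)$, we require

$$D(z)+\#\{i:\tau\le p_i\}+\#\{i:\tau\ge q_i\}\ge\kappa+m\tag{3}$$

for all $z\in Q$, and

$$D(z)+\#\{i:\tau<p_i+G\}+\#\{i:\tau>q_i-G\}\le\kappa+m\tag{4}$$

for all $z\in W$ and all $z\in Q$ with $\tau\notin I$.

A port stands for a vertical half-plane still to be supplied, and $G$ measures how inaccurately it may be placed. The recursion supplies two ports with a single slanted half-plane.

**Lemma 13.** Suppose that $(m,\kappa,\nu)$-blocks exist with every slack. Let $\ell\ge1$ and $N:=\ell2^{\ell-1}$. Then blocks with parameters

$$(Nm,\ \ 2N\kappa+3\cdot2^\ell m,\ \ 2N\nu+Nm)$$

exist with every slack.

*Proof.* Fix the desired slack $G$. A small $\varepsilon>0$ is chosen in Step 3, and no abscissa depends on it.

*Step 1: clusters.* A cluster of height $0$ is a point of the $\tau$-axis, called a *peak*. A cluster of height $j\ge1$ is an interval built as follows. Place two copies of a cluster of height $j-1$ at distance $2$. Put a *central witness*, with $u=1/2$, over the middle of the gap. Then add $2^{j-1}$ *units*, one after another.

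To add a unit, shift coordinates so that the interval built so far is $[-\rho,\rho]$. Take an $(m,\kappa,\nu)$-block with slack $G':=G+\rho+2$, and let $\Lambda$ be the length of its interval. Place translates $B^-$ and $B^+$ over

$$(-\rho-2-\Lambda,\,-\rho-2)\qquad\text{and}\qquad(\rho+2,\,\rho+2+\Lambda).$$

Extend the cluster to $[-\rho',\rho']$, where $\rho':=3\rho+2\Lambda+7$. Apply to $B^\pm$ the map $u\mapsto f(\pm\tau)+\varepsilon u$, where

$$f(\tau):=e^{\rho-\tau}+e^{\tau-\rho'}.$$

Let $p_i^\pm,q_i^\pm$ be the ports of $B^\pm$. For each $i\le m$, add the half-plane $\{u>g_i(\tau)\}$, called a *link*, where

$$g_i(\tau):=\tfrac13\big(e^{2q_i^--\rho-\tau}+e^{\tau-2p_i^+-\rho}\big).$$

The *span* of this link is $[q_i^-,p_i^+]$.

*Step 2: the new block.* Take a cluster of height $\ell$. It contains $2^\ell$ peaks and $N$ units. Enlarge it by $1$ on each side to obtain $I=(\alpha,\beta)$. Let $Q$ be the intersection of the transformed regions of all sub-blocks with

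$$\{u\le\min(1/2,\ \sinh(\tau-\alpha),\ \sinh(\beta-\tau))\}.$$

This region has the required form. The witnesses are the central ones and those of the sub-blocks. The ports are the $p_i^-$ and $q_i^+$ of all units.

The half-planes are those of the sub-blocks, the links, and, for each peak $a$, $m$ copies of each of

$$\{u<e^{a-\tau}\},\quad\{u<e^{\tau-a}\},\quad\{\tau>\alpha\},\quad\{\tau<\beta\}.$$

On $Q$ we have $u<1$, and $u\le0$ outside $I$. So the half-planes of the peak $a$ contribute to the depth exactly

$$3m+m\,\mathbf 1\big[\tau\in I,\ u<e^{-|\tau-a|}\big].\tag{5}$$

*Step 3: choice of $\varepsilon$.* The open intervals $\pm(\rho,\rho')$ of all units are pairwise disjoint. They contain neither peaks nor abscissas of central witnesses. On the interval of $B^+$ we therefore have, for every peak $a$,

$$e^{-|\tau-a|}<f(\tau)\le2e^{-2}<1/2,$$

and symmetrically for $B^-$. The abscissa of a central witness is at distance at least $1$ from every peak. Hence, for small $\varepsilon$, every witness satisfies

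$$e^{-|\tau-a|}<u\le1/2\qquad\text{for all peaks }a.\tag{6}$$

Outside $(\rho,\rho')$ we have $f>1$. A witness not belonging to $B^+$ thus has height at most $-1/(2\varepsilon)$ in the untransformed coordinates of $B^+$. For small $\varepsilon$ it lies in the region of $B^+$, and the same argument applies to $B^-$. Since also $\sinh1>1/2$, all witnesses lie in $Q$.

Finally, take $\varepsilon\le f(\pm\tau)$ throughout the interval of each $B^\pm$. The bounds on $\gamma$ in Definition 12 then give, for every unit,

$$u\le2f(\tau)\quad\text{and}\quad u\le2f(-\tau)\qquad\text{on }Q.\tag{7}$$

*Step 4: two properties of a link.* Let $\tau$ lie in its span, and let $a\in[-\rho,\rho]$ be a peak of its cluster. Since $q_i^-\le\min(\tau,-\rho)$, the exponent $2q_i^--\rho-\tau$ is at most both $\tau-a$ and $a-\tau$. The second term of $g_i$ is symmetric. Thus

$$g_i(\tau)\le\tfrac23e^{-|\tau-a|}\qquad\text{on the span}.\tag{8}$$

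In particular, the link contains the central witness of its cluster. At least $2N\nu+Nm$ half-planes therefore meet $W$.

Now let $\tau\le q_i^--G'$. Our choices give $\rho'\ge\rho-2q_i^-+\log12$ and $2G'\ge2\rho+\log12$. Each of the two terms of $2f(-\tau)$ is then at most $\frac16e^{2q_i^--\rho-\tau}$, so $2f(-\tau)\le g_i(\tau)$. By (7) and symmetry,

$$\text{a point of }Q\text{ lies in the link only if }\ q_i^--G'<\tau<p_i^++G'.\tag{9}$$

*Step 5: verification of (3).* Fix $z\in Q$, and let $D^\pm$ be its depths in the two sub-blocks of a unit. Add their inequalities (3), and use

$$\mathbf 1[\tau\ge q_i^-]+\mathbf 1[\tau\le p_i^+]=1+\mathbf 1[q_i^-\le\tau\le p_i^+].$$

This gives

$$D^-+D^++\#\{i:\tau\le p_i^-\}+\#\{i:\tau\ge q_i^+\}+\#\{i:q_i^-\le\tau\le p_i^+\}\ge2\kappa+m.\tag{10}$$

Call a link *deficient* if its span contains $\tau$ but it does not contain $z$. If deficient links exist, let $j$ be the greatest height of a cluster owning one. At most one cluster of each height contains $\tau$. Hence there are at most $m(1+2+\dots+2^{j-1})<m2^j$ deficient links.

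By (8), the indicator in (5) equals $1$ for all $2^j$ peaks of that highest cluster. These extra contributions outnumber the deficient links. Summing (10) over the units and (5) over the peaks gives (3) with right-hand side $N(2\kappa+m)+3\cdot2^\ell m$, as required.

*Step 6: verification of (4).* Let $z$ be a witness, or a point of $Q$ with $\tau\notin I$. For each sub-block, $z$ either is one of its witnesses or lies in its region with abscissa outside its interval. So (4) holds for that sub-block with slack $G'$.

By (9), the indicator of the $i$-th link at $z$ is at most

$$\mathbf 1[\tau>q_i^--G']+\mathbf 1[\tau<p_i^++G']-1.$$

Since $G\le G'$, each unit with its ports contributes at most $2\kappa+m$ to the new left-hand side of (4). By (5) and (6), each peak contributes exactly $3m$. Summing proves (4). ∎

A $(1,0,0)$-block with slack $G$ is given by $I=(-G,G)$, $\gamma=0$ and $p_1=q_1=0$, with no witnesses and no half-planes. Starting from it, apply Lemma 13 a total of $E\ge1$ times, using $\ell_i:=\lceil2^{E-i/2}\rceil$ at step $i$.

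Each step replaces $\nu/m$ by $2\nu/m+1$, and $\kappa/m$ by $2\kappa/m+6/\ell_i$. The final parameters satisfy

$$\frac\nu m=2^E-1,\qquad\frac\kappa m\le6\sum_{i\ge1}2^{-i/2}<15,\qquad m\le4^{\sum_i\ell_i}\le64^{2^E}.$$

Add the half-planes $\{\tau<p_i+G\}$ and $\{\tau>q_i-G\}$. By (3) and (4), we obtain a $k_0$-cover of $\operatorname{conv}W$, with $k_0=\kappa+m\le16m$, in which every witness is tight. It has at least $(2^E-1)k_0/16$ active members.

Given a large $k$, choose the largest $E$ with $16\cdot64^{2^E}\le k$. Then $k_0\le k$ and $2^E=\Omega(\log k)$. Replicating $\lfloor k/k_0\rfloor$ times and padding gives a $k$-cover with at least $(2^E-1)k/32=\Omega(k\log k)$ active members. This completes the proof of Theorem 5. ∎

### E. Proof of Theorem 6

*Lower bound.* Let $k':=\lfloor k/(2\delta)\rfloor\ge2$. Take a $k'$-cover with $\Omega(\varphi_d(k'))$ active members, replicate it $2\delta$ times, pad it to a $k$-cover and apply Lemma 9(ii). The $2\delta$ copies of an active member are errors of one optimal classifier. Any $\mathcal S$ with $e(\mathcal S)\ge k-\delta$ must keep at least $\delta$ of them.

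*Upper bound.* By Lemma 9(i), it suffices to find a small $(k-\delta)$-cover inside a $k$-cover $\mathcal H$ of $\mathbb R^d$. By (2), we may assume $|\mathcal H|=O(k^d)$. For $0\le t\le k$, consider the finite linear program

$$s(t):=\min\Big\{\sum_H\xi_H:\ 0\le\xi_H\le1,\ \ \sum_{H\ni z}\xi_H\ge t\ \text{ for all }z\Big\}.$$

Its value is continuous and piecewise affine, and positive for $t>0$.

Let $t\in(0,k)$ be rational and not a breakpoint, and take a rational optimum $\xi$. An optimal dual solution gives a finitely supported measure of total mass $\lambda=s'(t)$. By complementary slackness, it is supported on points of weighted depth exactly $t$, and it gives mass at least $1$ to each $H$ with $\xi_H>0$.

Let $M$ be a common denominator of $t$ and the $\xi_H$. Taking $M\xi_H$ copies of each $H$ gives an $Mt$-cover. Apply Lemma 11 to it with the normalized dual measure, and divide by $M$:

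$$v(t):=\frac{s(t)}{C_dk}\le\psi_d(s'(t)).$$

By continuity this holds away from the breakpoints. It implies

$$(e^{-v})'\le-\frac1{2C_2k}\quad(d=2),\qquad\big(v^{-1/(d-2)}\big)'\le-\frac1{(d-2)C_dk}\quad(d\ge3).$$

Integrating over $[k-\delta/2,k]$ gives $s(k-\delta/2)=O(\delta\varphi_d(k/\delta))$.

Take an optimum $\xi$ at $t=k-\delta/2$. Keep each $H$ independently with probability $\min(1,B\xi_H)$, where $B\ge2$ is a constant. Members with $\xi_H\ge1/B$ are always kept.

For a point $z$, let $\omega$ be the total weight of the remaining members containing $z$. If $\omega\le\delta/2$, the retained depth of $z$ is at least $k-\delta$. Otherwise, by Chernoff's bound, at least $\omega$ of those members are kept, except with probability at most $e^{-B\omega/8}\le k^{-B/16}$.

There are only $O(k^{d^2})$ distinct membership patterns. For $B$ large enough in terms of $d$, the retained family is therefore a $(k-\delta)$-cover with probability at least $2/3$. By Markov's inequality, its size is at most $3Bs(k-\delta/2)$ with probability at least $2/3$. Both events occur for some outcome. ∎

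### F. Proofs of Propositions 7 and 8

*Proof of Proposition 7.* Let $\{v_i\}$ be positively $k$-spanning. The halfspaces $\{u^Tv_i>0\}$ form a $k$-cover of each of the $2d$ hyperplanes $u_j=\pm1$. By (2), each of these covers contains a $k$-cover of size $O(\varphi_{d-1}(k))$. Every ray from the origin meets one of the hyperplanes, so the selected vectors together are positively $k$-spanning.

Conversely, apply Lemma 9(ii) to the covers of Appendices C and D in dimension $d-1$. The vectors $-y_i(x_i,1)$ are positively $k$-spanning. Those coming from active members belong to every positively $k$-spanning subfamily. ∎

*Proof of Proposition 8.* The number $H(k)$ is the largest size of an inclusion-minimal family in which every point misses at least $k$ members. For the lower bound, extend the cover of Appendix D to the plane as in Lemma 9(ii), pass to a minimal $k$-cover, and take complements. All active members survive.

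For the upper bound, take such a minimal family of $n$ convex sets. For each member, choose a point that misses it and misses exactly $k$ members in total. Let $P$ be the convex hull of these points and $W$ its vertex set. By convexity, each member misses a vertex. If $|W|\le2$, then $n\le2k$.

Otherwise, replace each member $C$ by half-planes as follows:

- if $C\cap W=\emptyset$, take one containing $P$;
- if $C\cap W=\{v\}$, take one whose intersection with $P$ is $P\setminus\{v\}$;
- otherwise, for each maximal run of consecutive vertices outside $C$, take the half-plane that contains the run and is bounded by the line through its two neighboring vertices.

These half-planes cover $P\setminus\operatorname{conv}(C\cap W)$, and hence $P\setminus C$. A vertex lies in exactly one of them if it misses $C$, and in none otherwise. Together they form a $k$-cover of $P$ in which all vertices are tight and at least $n$ members are active. Extending it to the plane and applying (2) gives $n=O(k\log k)$. ∎
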